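\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\declaretheorem[name=Theorem]{theo}
\declaretheorem[name=Lemma,sibling=theo]{lem}
\declaretheorem[name=Proposition,sibling=theo]{prop}
\declaretheorem[name=Corollary,sibling=theo]{cor}
\declaretheorem[name=Definition,style=definition,sibling=theo]{mdef}
\declaretheorem[name=Example,style=definition,sibling=theo]{example}

\newcommand{\set}[1]{\{#1\}}
\newcommand{\cube}[2]{\langle #1\,;\,#2\rangle}
\newcommand{\tr}{\mathbf{t}}
\newcommand{\fa}{\mathbf{f}}
\newcommand{\un}{\mathbf{u}}
\newcommand{\naf}{\mathtt{not}\ }
\newcommand{\com}{\mathit{com}}
\newcommand{\adm}{\mathit{adm}}
\newcommand{\psm}{\mathit{psm}}
\newcommand{\nadf}{\mathrm{ADF}^{+}}

\title{On the Realizability of Partial Stable and Complete Models\\ in Logic Programs and Abstract Dialectical Frameworks}
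\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normal Logic Programs (NLPs) under the partial stable semantics are equivalent to Abstract Dialectical Frameworks (ADFs) with attacking links only ($\nadf$s) under the complete semantics. This equivalence leaves open what the two formalisms can express, and what changes when support is allowed. We answer both questions for a fixed finite vocabulary. A set of three-valued interpretations is the set of partial stable models of an NLP if and only if it satisfies two conditions on pairs of its members and one closure condition. When the set is given as a list, the conditions can be tested, and a program built, in polynomial time. In particular, an ADF is equivalent to an NLP exactly when every pair of its complete models passes a simple test. We also characterize the sets of complete and of admissible labellings of frameworks with collective attacks, two problems left open by Dvo\v{r}\'ak, Keshavarzi Zafarghandi and Woltran. In contrast, deciding whether a list of interpretations is the set of complete models of some ADF is NEXP-complete, and the same holds for bipolar ADFs. Thus, unconditionally, no polynomial-time characterization exists once attack and support are combined.
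\end{abstract}

\section{Introduction}\label{s:intro}

Logic programming and formal argumentation have been compared by means of translations ever since \citet{dung95} introduced abstract argumentation. The central correspondence is the one between partial stable models and complete labellings \citep{wu09,caminada15}, since most other semantics on either side select among these. Abstract Dialectical Frameworks (ADFs) \citep{brewka10,brewka13} give each statement an arbitrary acceptance condition, and so can express support as well as attack. \citet{alcantara19} showed that Normal Logic Programs (NLPs) need only a fragment of this language. The partial stable models of an NLP are the complete models of an $\nadf$ on the same atoms, that is, of an ADF in which every link is attacking.

That paper ends by suggesting that attack alone may be as general as arbitrary acceptance conditions, and by calling for a full comparison of ADFs with $\nadf$s. Such a comparison requires knowing which sets of interpretations each formalism can produce. This is the \emph{realizability} problem \citep{dunne15}.

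For two-valued stable models the answer is classical: the realizable sets are the antichains (see \citealp{eiter13,strass15}). Much less is known in the three-valued case. \citet{puehrer15} characterized the sets of complete models of ADFs by the existence of a suitable function on all two-valued interpretations, an object of exponential size. \citet{linsbichler16} gave a backtracking algorithm that searches for this function. It also covers bipolar ADFs and frameworks with collective attacks (SETAFs), which are essentially the $\nadf$s. \citet{dvorak20} found explicit conditions for several labelling semantics of SETAFs, but left the complete and the admissible semantics open.

We show that the search can be avoided for attack alone, and cannot be replaced by any polynomial-time test for attack and support together. Vocabularies are finite, and auxiliary atoms are not allowed unless we say so.
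\begin{itemize}
\item Three explicit conditions characterize the sets of partial stable models of NLPs, or equivalently the sets of complete models of $\nadf$s. A set of $k$ interpretations over $n$ atoms that satisfies them is realized with at most $kn$ rules (Theorem~\ref{t:main}). We also settle the two open cases for SETAFs (Corollary~\ref{c:setaf} and Theorem~\ref{t:adm}).
\item An ADF has the same complete models as some $\nadf$ exactly when its complete models satisfy the first two conditions, which concern pairs only (Corollary~\ref{c:test}). To simulate an arbitrary ADF with $n$ statements, $n$ auxiliary statements suffice and are sometimes necessary (Proposition~\ref{p:hidden}).
\item For a set given as a list, realizability under the complete semantics is NEXP-complete, both for ADFs and for bipolar ADFs (Theorem~\ref{t:nexp}). With only attacking links, or only supporting links, it is decidable in polynomial time.
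\end{itemize}

Section~\ref{s:background} fixes the notation. Section~\ref{s:attack} treats $\nadf$s and NLPs, and Section~\ref{s:support} treats frameworks with support. We discuss earlier results in Section~\ref{s:related} and conclude in Section~\ref{s:conclusions}. The proofs are in Appendix~\ref{app}.

\section{Background}\label{s:background}

\subsection{Abstract Dialectical Frameworks}

Let $A$ be a finite set of statements, also called atoms. An \emph{interpretation} is a map $v:A\to\set{\tr,\fa,\un}$. We write $T(v)$, $F(v)$ and $U(v)$ for its sets of true, false and undefined statements, and $N(v)=A\setminus F(v)$ for the statements that are not false. The interpretation with $U(v)=A$ is $v_\un$. The \emph{information order} and the \emph{truth order} are given by
\begin{align*}
v\le_i w &\iff T(v)\subseteq T(w)\text{ and }F(v)\subseteq F(w),\\
v\le_t w &\iff T(v)\subseteq T(w)\text{ and }F(v)\supseteq F(w).
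\end{align*}
Two interpretations $v,w$ are \emph{compatible} if $T(v)\cap F(w)=F(v)\cap T(w)=\emptyset$. The \emph{union} of pairwise compatible interpretations is formed by uniting their true sets and uniting their false sets. We identify a two-valued interpretation with its true set, so the two-valued extensions of $v$ form the set $[v]_2=\set{M\mid T(v)\subseteq M\subseteq N(v)}$.

\begin{mdef}[\citealp{brewka10,brewka13}]
An \emph{ADF} $D$ over $A$ assigns to each $s\in A$ a propositional formula $\varphi_s$ over $A$, its acceptance condition. The value $\Gamma_D(v)(s)$ is $\tr$ if $\varphi_s$ is true throughout $[v]_2$, is $\fa$ if $\varphi_s$ is false throughout $[v]_2$, and is $\un$ otherwise. An interpretation $v$ is \emph{admissible} if $v\le_i\Gamma_D(v)$, and is a \emph{complete model} if $v=\Gamma_D(v)$. These interpretations form the sets $\adm(D)$ and $\com(D)$.
\end{mdef}

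The operator $\Gamma_D$ is $\le_i$-monotone. Consequently, a union of pairwise compatible admissible interpretations is admissible.

A link $(r,s)$ is \emph{attacking} if changing $r$ from false to true never changes $\varphi_s$ from false to true. It is \emph{supporting} if this never changes $\varphi_s$ from true to false. An ADF is \emph{bipolar} if each link is attacking or supporting, and is an $\nadf$ if each link is attacking.

Put $f_D(M)=\set{s\in A\mid M\models\varphi_s}$. Every map $2^A\to2^A$ arises in this way, and $D$ is an $\nadf$ exactly when $f_D$ reverses inclusions. In that case
\begin{equation}\label{eq:gamma}
T(\Gamma_D(v))=f_D(N(v)),\qquad N(\Gamma_D(v))=f_D(T(v)).
\end{equation}

A \emph{SETAF} over $A$ \citep{nielsen06} is a set of attacks $(S,a)$ with $\emptyset\ne S\subseteq A$ and $a\in A$. Its admissible and complete labellings are the admissible interpretations and complete models of the $\nadf$ with $\varphi_a=\bigwedge_{(S,a)}\bigvee_{b\in S}\neg b$ \citep{linsbichler16,dvorak20}. SETAFs therefore correspond to the $\nadf$s with $f_D(\emptyset)=A$.

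\subsection{Normal Logic Programs}

An \emph{NLP} $P$ over $A$ is a set of rules $a\leftarrow a_1,\dots,a_k,\naf b_1,\dots,\naf b_l$ with atoms in $A$. We abbreviate $a\leftarrow\naf b_1,\dots,\naf b_l$ to $a\leftarrow\naf\set{b_1,\dots,b_l}$.

\begin{mdef}[\citealp{przymusinski90}]
The reduct $P/v$ replaces each $\naf b$ by the constant $\fa$, $\tr$ or $\un$ according as $v(b)$ is $\tr$, $\fa$ or $\un$. We call $v$ a \emph{partial stable model} of $P$ if it is the $\le_t$-least three-valued model of $P/v$ over $A$. These interpretations form the set $\psm(P)$.
\end{mdef}

The set $\psm(P)$ determines the well-founded, regular, stable and $L$-stable models of $P$. We use the following equivalence.

\begin{theo}[\citealp{alcantara19}]\label{t:source}
For every NLP $P$ over $A$ there is an $\nadf$ $\Xi(P)$ over $A$ with $\psm(P)=\com(\Xi(P))$. If all rules of $P$ have the form $a\leftarrow\naf S$, the acceptance conditions of $\Xi(P)$ are
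\[\varphi_a\equiv\bigvee_{(a\leftarrow\naf S)\in P}\ \bigwedge_{b\in S}\neg b.\]
\end{theo}

\section{Realizability in Attacking Frameworks and Logic Programs}\label{s:attack}

We begin with a property that the complete models of every ADF have. The name comes from domain theory \citep{plotkin78}.

\begin{mdef}[Coherence]
A set $V$ of interpretations is \emph{coherent} if every set of pairwise compatible members of $V$, including the empty set, has a least upper bound in $(V,\le_i)$.
\end{mdef}

This least upper bound may be strictly above the union. Although the definition refers to all subsets of $V$, it is enough to inspect small ones.

\begin{restatable}{lem}{lemcoherent}\label{l:coherent}
\textup{(a)} For every ADF $D$, the set $\com(D)$ is coherent.

\textup{(b)} A set $V$ is coherent iff it has a $\le_i$-least member, any two compatible members have a least upper bound in $V$, and any three pairwise compatible members have an upper bound in $V$.
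\end{restatable}

Next we associate a program with an arbitrary set of interpretations.

\begin{mdef}[Canonical Program]
For a set $V$ of interpretations over $A$, let
\[
P_V=\set{a\leftarrow\naf F(w)\mid w\in V,\ a\in T(w)}\ \cup\ \set{a\leftarrow\naf (F(w)\cup U(w))\mid w\in V,\ a\in U(w)}.
\]
\end{mdef}

Our first main result says that this program realizes $V$ whenever any program does, and tells when that happens.

\begin{restatable}{theo}{thmmain}\label{t:main}
For a set $V$ of interpretations over a finite set $A$, the following are equivalent:
\begin{enumerate}
\item[\textup{(i)}] $V=\psm(P)$ for some NLP $P$ over $A$;
\item[\textup{(ii)}] $V=\com(D)$ for some $\nadf$ $D$ over $A$;
\item[\textup{(iii)}] $V$ satisfies the conditions
\begin{enumerate}
\item[\textup{(C1)}] for all $v,w\in V$: \ $T(v)\subseteq T(w)$ iff $F(v)\subseteq F(w)$,
\item[\textup{(C2)}] for all $v,w\in V$: \ $T(v)\cap F(w)=\emptyset$ iff $F(v)\cap T(w)=\emptyset$,
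\item[\textup{(C3)}] $V$ is coherent;
\end{enumerate}
\item[\textup{(iv)}] $V=\psm(P_V)$.
\end{enumerate}
The conditions can be tested in time polynomial in $|A|+|V|$, and $P_V$ has at most $|A|\cdot|V|$ rules.
\end{restatable}

\begin{example}
Write interpretations as words. The set $V=\set{\un\un\un,\fa\tr\tr,\tr\fa\un}$ over the atoms $a,b,p$ satisfies (C1)--(C3). After subsumed rules are removed, $P_V$ is
\[ a\leftarrow\naf b\qquad b\leftarrow\naf a\qquad p\leftarrow\naf a\qquad p\leftarrow\naf b,\naf p. \]
The three conditions are independent. The sets $\set{\un,\tr}$, $\set{\un\un\un,\tr\fa\un,\un\tr\fa}$ and $\set{\un\un\un\un,\tr\fa\un\un,\un\un\tr\fa}$ violate only (C1), only (C2) and only (C3), respectively.
\end{example}

For SETAFs one more condition is needed, because the empty set cannot attack.

\begin{restatable}{cor}{corsetaf}\label{c:setaf}
A set $V$ is the set of complete labellings of a SETAF over $A$ iff it satisfies \textup{(C1)--(C3)} and
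\begin{enumerate}
\item[\textup{(S)}] for all $v\in V$: if $T(v)=\emptyset$, then $F(v)=\emptyset$.
\end{enumerate}
In that case $|A|\cdot|V|$ attacks suffice.
\end{restatable}

By Lemma~\ref{l:coherent}, the complete models of an ADF always satisfy (C3). Theorem~\ref{t:main} therefore tells exactly when attack suffices.

\begin{cor}\label{c:test}
Let $D$ be an ADF over $A$. Then $\com(D)$ is the set of complete models of an $\nadf$ over $A$, or equivalently the set of partial stable models of an NLP over $A$, iff $\com(D)$ satisfies \textup{(C1)} and \textup{(C2)}.
\end{cor}

So whenever an ADF is not equivalent to a program, two of its complete models witness this. For example, the ADF with the single condition $\varphi_a=a$ has the complete models $\un$, $\tr$ and $\fa$, and the pair $\un,\tr$ violates (C1). Auxiliary statements remove the obstacle, and (C1) shows how many are needed.

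\begin{restatable}{prop}{prophidden}\label{p:hidden}
For every ADF $D$ over $A$ there is an $\nadf$ $D'$ with $|A|$ additional statements such that restriction to $A$ is a bijection from $\com(D')$ to $\com(D)$. If $\varphi_s=s$ for all $s\in A$, then fewer additional statements do not suffice, even if restriction is only required to map $\com(D')$ onto $\com(D)$.
\end{restatable}

The admissible semantics has a similar description, in which the truth order appears.

\begin{restatable}{theo}{thmadm}\label{t:adm}
A set $V$ equals $\adm(D)$ for some $\nadf$ $D$ over $A$ iff it satisfies \textup{(C2)} and
\begin{enumerate}
\item[\textup{(A1)}] $v_\un\in V$, and the union of any two compatible members of $V$ is in $V$;
\item[\textup{(A2)}] if $x\le_t v\le_t y$ and $x,y\in V$, then $v\in V$.
\end{enumerate}
It is the set of admissible labellings of a SETAF over $A$ iff it also satisfies \textup{(S)}. These conditions can be tested in time polynomial in $|A|+|V|$.
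\end{restatable}

\section{Realizability in the Presence of Support}\label{s:support}

\begin{mdef}[Complete Realizability]
The \emph{complete realizability problem} for a class of ADFs has as input a finite set $A$ and a list $V$ of interpretations over $A$. It asks whether $V=\com(D)$ for some ADF $D$ over $A$ in the class.
\end{mdef}

For $\nadf$s the problem is in P by Theorem~\ref{t:main}. Support alone is also easy.

\begin{restatable}{prop}{propsupport}\label{p:support}
Let $\mathcal M$ be the set of two-valued members of $V$. Then $V=\com(D)$ for an ADF $D$ over $A$ with only supporting links iff $(\mathcal M,\subseteq)$ is a nonempty lattice and $V=\set{v\mid T(v),N(v)\in\mathcal M}$. This can be tested in polynomial time.
\end{restatable}

Our second main result concerns the two kinds of link together.

\begin{restatable}{theo}{thmnexp}\label{t:nexp}
The complete realizability problem is \textup{NEXP}-complete under polynomial-time many-one reductions, both for ADFs and for bipolar ADFs. It is \textup{NEXP}-hard for every class of ADFs that contains the bipolar ones.
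\end{restatable}

\begin{restatable}{cor}{cornexp}\label{c:nexp}
For ADFs and for bipolar ADFs, complete realizability is not in \textup{NP}, and hence not in \textup{P}. Unless $\mathrm{NEXP}=\mathrm{PSPACE}$, in neither class is the size of a smallest framework realizing a realizable set $V$ bounded by a polynomial in $|A|+|V|$.
\end{restatable}

The hardness comes from the interpretations that are missing from the list. Each of them must fail to be complete, so a short list imposes exponentially many constraints on the acceptance conditions. The rest of this section arranges for those constraints to describe a colouring of an exponentially large graph.

\subsection{Regions and Windows}

We first show that a list can be made to require the admissibility of chosen interpretations, and to disregard complete models outside a chosen part of the space. Given a family $\mathcal R$ of subsets of $A$, called \emph{regions}, we say that $v$ is \emph{legal} if $N(v)\subseteq R$ for some $R\in\mathcal R$.

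\begin{restatable}{lem}{lemwindows}\label{l:windows}
Let $\mathcal R$ be a family of regions, and let $V$ and $\mathcal W$ be lists of legal interpretations over $A$. Call the members of $\mathcal W$ \emph{windows}. One can compute in polynomial time a set $A'$ and a list $V'$ of interpretations over $A'$ with the following properties.
\begin{enumerate}
\item[\textup{(a)}] Suppose that some bipolar ADF over $A$ has all windows admissible and has $V$ as its set of legal complete models. Then $V'=\com(D')$ for some bipolar ADF $D'$ over $A'$.
\item[\textup{(b)}] Suppose that $V'=\com(D')$ for some ADF $D'$ over $A'$. Then there is an ADF $D$ over $A$ in which all windows are admissible, and in which an interpretation that is $\le_i$-above a window is complete iff it belongs to $V$.
\end{enumerate}
\end{restatable}

\subsection{From Colourings to Tests}\label{ss:tests}

In \emph{succinct 3-colourability}, a Boolean circuit gives the adjacency relation of a graph on $\set{0,1}^n$, and we ask whether the graph is 3-colourable. This problem is NEXP-complete \citep{papadimitriou86}. We may assume $n\ge2$.

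We use two copies of the colouring. Let $X_1$ and $X_2$ be disjoint sets of $n$ variables, each describing a vertex, and let $K_1$ and $K_2$ be disjoint copies of the three colours. Two coloured vertices \emph{conflict} if they are equal and have different colours, or are adjacent and have the same colour. Build a circuit that detects conflict, with one indicator input for each member of $K=K_1\cup K_2$. Let $X_3$ contain a variable for each of its gates, and put $X=X_1\cup X_2\cup X_3$.

Let $\Lambda_k=\set{x,\bar x\mid x\in X_k}$ and $\Lambda=\Lambda_1\cup\Lambda_2\cup\Lambda_3$. An \emph{assignment} to a set of variables is a set consisting of one literal for each of them. Write the usual clauses stating that all gates are evaluated correctly and that the output is true. Replace each negated colour indicator by the other two indicators of the same copy. This gives a family $\mathcal C$ of subsets of $\Lambda\cup K$.

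Let $\chi=(\chi_1,\chi_2)$, where $\chi_k$ maps the assignments to $X_k$ into $K_k$. We call $\chi$ \emph{good} if there is no assignment $\alpha$ to $X$ for which
\begin{equation}\label{eq:bad}
\alpha\cup\set{\chi_1(\alpha\cap\Lambda_1),\,\chi_2(\alpha\cap\Lambda_2)}\quad\text{meets every member of }\mathcal C.
\end{equation}
Thus $\chi$ is good iff it produces no conflict, that is, iff $\chi_1$ and $\chi_2$ are copies of one proper colouring.

We define three \emph{tests}. Test $j$ has a list of \emph{clauses} $C_{j,1},\dots,C_{j,m}$ and a list of \emph{exclusions} $E_{j,1},\dots,E_{j,m}$, as below. Entries are repeated so that all six lists have the same length $m$.
\[
\begin{array}{l|l|l}
 & \text{clauses} & \text{exclusions}\\ \hline
j=1,2 & \set{x,\bar x}\text{ for }x\in X_j & \set{\kappa}\text{ for }\kappa\in K_j\\
j=3 & \set{x,\bar x}\text{ for }x\in X,\text{ and the members of }\mathcal C & \set{x,\bar x}\text{ for }x\in X
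\end{array}
\]
A set that meets all clauses of a test and includes none of its exclusions exhibits a defect. For $j=1,2$ the defect is a vertex without a colour, and for $j=3$ it is a conflict. We will turn each defect into a complete model that is not on the list.

\subsection{The Reduction}\label{ss:reduction}

The literals and colours become statements. Add the statements $G=\set{g_1,\dots,g_m}$ and $Z=\set{z_1,\dots,z_m}$, and put $B=\Lambda\cup K\cup G\cup Z$. Any occurrence of $g_0$ below is to be omitted. A \emph{probe} is a triple $\rho=(Y_\rho,Q_\rho,p_\rho)$ of one of the forms
\[
(\emptyset,\set{g_m},l)\quad(l\in\Lambda),\qquad\qquad
(\set{c_j},\set{g_{i-1},s},g_i)\quad(1\le j\le3,\ 1\le i\le m,\ s\in C_{j,i}).
\]
The vocabulary $A$ consists of $B$, three \emph{controls} $c_1,c_2,c_3$, and a statement $e_\rho$ for each probe $\rho$.

\begin{mdef}[The Framework $D_\chi$]
Let $\chi=(\chi_1,\chi_2)$ be any pair as above, good or not. Put $\zeta=z_1\vee\dots\vee z_m$, and for $\kappa\in K_k$ put $\theta_\kappa=\bigvee_{\alpha:\chi_k(\alpha)=\kappa}\bigwedge_{l\in\alpha}l$. Define
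\begin{align*}
\psi_l&=\neg c_1\wedge\neg c_2\wedge\neg c_3\wedge\bigl(\zeta\vee(l\wedge g_m)\bigr) &&(l\in\Lambda),\\
\psi_\kappa&=\neg c_1\wedge\neg c_2\wedge\neg c_3\wedge(\zeta\vee\theta_\kappa) &&(\kappa\in K),\\
\psi_{g_i}&=\bigvee_{j=1}^3\Bigl(c_j\wedge\bigl(\zeta\vee(g_i\wedge g_{i-1}\wedge\textstyle\bigvee C_{j,i})\bigr)\Bigr) &&(1\le i\le m),\\
\psi_{z_i}&=\bigvee_{j=1}^3\bigl(c_j\wedge\textstyle\bigwedge E_{j,i}\bigr) &&(1\le i\le m).
\end{align*}
The acceptance conditions of $D_\chi$ are $\varphi_{c_j}=c_j$, $\varphi_{e_\rho}=e_\rho$, and, for $s\in B$,
\[
\varphi_s=\Bigl(\psi_s\vee\bigvee_{\rho:\,s\in Q_\rho}(e_\rho\wedge s)\Bigr)\wedge\bigwedge_{\rho:\,p_\rho=s}\neg e_\rho .
\]
\end{mdef}

Here $\bar x$ is a statement of its own, so the members of $B$ occur only positively. Each control has one polarity in each condition. So does each $e_\rho$, because $p_\rho\notin Q_\rho$. Hence $D_\chi$ is bipolar. It may be exponentially large, but the reduction never constructs it.

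For disjoint $Y,S\subseteq A$, let $\cube{Y}{S}$ be the interpretation that makes $Y$ true, $S$ undefined and everything else false. We write $S+s$ for $S\cup\set{s}$.

\begin{mdef}[Regions, List and Windows]\label{d:instance}
The regions are the three sets $B+c_j$ and, for each probe $\rho$, the set $R_\rho=Y_\rho\cup Q_\rho\cup\set{p_\rho,e_\rho}$. The list $V$ consists of
\begin{enumerate}
\item[(V1)] $\cube{\emptyset}{\emptyset}$, $\cube{\set{c_j}}{\emptyset}$, $\cube{\emptyset}{\set{c_j}}$ and $\cube{\emptyset}{B+c_j}$, for $j=1,2,3$;
\item[(V2)] for each probe $\rho$, the complete models $v$ of $D_\chi$ with $e_\rho\in N(v)\subseteq R_\rho$.
\end{enumerate}
The windows are the following, where $1\le j\le 3$ and $1\le i\le m$:
\begin{enumerate}
\item[(W1)] $\cube{\emptyset}{B+c_j}$;
\item[(W2)] $\cube{\emptyset}{B\setminus(Z+l)}$ for $l\in\Lambda$, and $\cube{\emptyset}{B\setminus(Z\cup\Lambda_k\cup K_k)}$ for $k=1,2$;
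\item[(W3)] $\cube{\set{c_j}}{B\setminus\set{s}}$ for $s\in\Lambda\cup K$, and $\cube{\set{c_j}}{B\setminus\set{s,z_i}}$ for $s\in E_{j,i}$;
\item[(W4)] $\cube{Y_\rho+e_\rho}{Q_\rho+p_\rho}$ and $\cube{Y_\rho}{Q_\rho+p_\rho+e_\rho}$, for each probe $\rho$.
\end{enumerate}
\end{mdef}

The list does not depend on $\chi$. Indeed, $R_\rho$ contains at most one literal and $n\ge2$, so every $\theta_\kappa$ is false on all subsets of $R_\rho$. Since $|R_\rho|\le5$, part (V2) can be found by exhaustive search with each $\theta_\kappa$ replaced by $\fa$. Everything in Definition~\ref{d:instance} is thus computable in polynomial time. All members of $V$ and all windows are legal.

The first of the next three lemmas describes the probes. The other two are the two directions of the reduction.

\begin{restatable}{lem}{lemprobe}\label{l:probe}
Let $\rho=(Y,Q,p)$ be a probe and $e=e_\rho$. For every $\chi$, the interpretations $\cube{Y+e}{Q}$ and $\cube{Y}{Q+p+e}$ are complete in $D_\chi$, while $\cube{Y+e}{Q+p}$ is admissible and not complete. Hence the first two belong to $V$ and the third does not.
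\end{restatable}

\begin{restatable}{lem}{lemyes}\label{l:yes}
If $\chi$ is good, then all windows are admissible in $D_\chi$, and $V$ is the set of legal complete models of $D_\chi$.
\end{restatable}

\begin{restatable}{lem}{lemno}\label{l:no}
Let $D$ be any ADF over $A$ in which all windows are admissible, and in which an interpretation that is $\le_i$-above a window is complete iff it belongs to $V$. Then a good pair $\chi$ exists.
\end{restatable}

Together with Lemma~\ref{l:windows}, they give Theorem~\ref{t:nexp}.

\section{Related Works}\label{s:related}

\subsection{Between ADFs and Logic Programs}

Translations between the two formalisms were studied by \citet{brewka10}, \citet{strass13} and \citet{alcantara19}, and between NLPs and SETAFs by \citet{alcantara24}. \citet{strass15} compared their expressiveness under two-valued semantics.

Corollary~\ref{c:test} applies to all translations that keep the vocabulary. It shows that the correspondence between the complete models of an arbitrary ADF and the partial stable models of a program, mentioned in Section~5.1 of \citet{alcantara19}, can hold only for ADFs whose complete models satisfy (C1) and (C2). Proposition~\ref{p:hidden} gives the sense in which attack does suffice in general. Its upper bound uses two standard devices: a complementary copy of each atom, and the disjunction of all implicants of a formula. Realizability of labellings with auxiliary arguments was studied by \citet{dyrkolbotn14}.

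\subsection{Realizability for Logic Programs and SETAFs}

The first group of rules in $P_V$ is the familiar construction that realizes an antichain of stable models (see \citealp{eiter13,strass15}). \citet{dvorak19} characterized the sets of \emph{extensions} of SETAFs, including complete extensions. An extension records only $T(v)$, so it does not distinguish false from undefined statements. Conditions (C1) and (C2) concern exactly this distinction.

The closest work is that of \citet{dvorak20}, who characterized the stable, preferred, grounded and conflict-free labellings of SETAFs. Condition (S) is theirs. Our attacks on false statements in the proof of Corollary~\ref{c:setaf} are the ones they use for stable and preferred labellings.

For admissible labellings, their Proposition~7 lists eight necessary conditions, and they ask whether these are sufficient. Theorem~\ref{t:adm} shows that they are. Their condition~2 is (S), and their conditions 4 and~8 give (C2) and (A1). For (A2), let $x\le_t v\le_t y$ with $x,y\in V$, and write interpretations as pairs of a true set and a false set. Their condition~7 puts $(T(x),F(y))$ in $V$, condition~6 then gives $(T(x),F(v))$, and condition~5 gives $v$. The side condition of the last step holds because, by (C2), no member of $V$ with true set $T(x)$ has a false statement in $T(y)$.

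\subsection{Realizability for ADFs}

The characterization of \citet{puehrer15} asks, in our notation, for the existence of a map $f_D$ with the prescribed complete models. \citet[Proposition~7]{linsbichler16} observed that such a map can be guessed and checked in time polynomial in $3^{|A|}$, which they take as the size of the input. For inputs given as lists, this is the upper bound in Theorem~\ref{t:nexp}. The matching lower bound is, to our knowledge, new. It shows that the exponential witness cannot be replaced by any certificate that is checkable in time polynomial in the length of the list.

Checking one exponential table through two copies that must agree, as in Subsection~\ref{ss:tests}, is a standard idea from two-prover proof systems \citep{babai91}. The clause encoding of circuits is that of \citet{tseitin68}.

\section{Conclusions and Future Works}\label{s:conclusions}

Over a fixed finite vocabulary, conditions (C1)--(C3) describe exactly what NLPs can express under the partial stable semantics, and what $\nadf$s can express under the complete semantics. The first two decide whether a given ADF is equivalent to a program. For sets given as lists, the complexity of complete realizability is as follows.
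\begin{center}
\begin{tabular}{ll}
links allowed & complete realizability\\ \hline
attacking only & in P\\
supporting only & in P\\
attacking and supporting & NEXP-complete\\
arbitrary & NEXP-complete
\end{tabular}
\end{center}
Bipolar ADFs with known link types have the same complexity as Dung's frameworks for the standard reasoning tasks \citep{strasswallner15}. For realizability, they are as hard as arbitrary ADFs and provably harder than $\nadf$s.

We have not treated infinite ground programs, for which the bodies of $P_V$ would become infinite, nor disjunctive programs. The complexity of realizability for bipolar ADFs under the admissible semantics is another question that our results do not settle.

\appendix

\section{Proofs of Theorems}\label{app}

\subsection{Theorems and Proofs from Section~\ref{s:attack}}

\lemcoherent*

\begin{proof}[Proof of Lemma~\ref{l:coherent}]
(a) Let $W\subseteq\com(D)$ be pairwise compatible, and let $u$ be its union, with $u=v_\un$ if $W=\emptyset$. Since $u$ is admissible, the sequence $u,\Gamma_D(u),\Gamma_D^2(u),\dots$ increases to a complete model. By monotonicity, this model lies below every complete model above $u$. It is therefore the least upper bound of $W$ in $\com(D)$.

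(b) The three conditions are special cases of coherence. For the converse, use induction on the size of a pairwise compatible set $W\subseteq V$. Sizes $0$ and $1$ are clear. Otherwise take distinct $v,w\in W$, with least upper bound $z$ in $V$. For any other $x\in W$, the set $\set{v,w,x}$ has an upper bound in $V$. That bound lies above both $z$ and $x$, so $z$ and $x$ are compatible. Replacing $v$ and $w$ by $z$ thus gives a smaller pairwise compatible set with the same upper bounds in $V$.
\end{proof}

\thmmain*

\begin{proof}[Proof of Theorem~\ref{t:main}]
The implication (iv)$\Rightarrow$(i) is trivial, and (i)$\Rightarrow$(ii) is Theorem~\ref{t:source}.

(ii)$\Rightarrow$(iii). Let $f=f_D$. By \eqref{eq:gamma}, $v$ is complete iff
\begin{equation}\label{eq:complete}
T(v)=f(N(v))\quad\text{and}\quad N(v)=f(T(v)).
\end{equation}
Let $v,w$ be complete. As $f$ reverses inclusions, $T(v)\subseteq T(w)$ implies $N(w)\subseteq N(v)$, and conversely. This is (C1). Likewise $T(v)\subseteq N(w)$ implies $T(w)\subseteq N(v)$, and conversely. This is (C2). Condition (C3) is Lemma~\ref{l:coherent}(a).

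(iii)$\Rightarrow$(iv). We first note a consequence of (C1). In any set satisfying (C1),
\begin{equation}\label{eq:total}
N(v)\subseteq T(w)\quad\text{implies}\quad v=w\text{ and }U(w)=\emptyset.
\end{equation}
Indeed, the hypothesis gives both $T(v)\subseteq T(w)$ and $F(w)\subseteq F(v)$. So $v=w$ by (C1), and then $N(w)\subseteq T(w)$.

Let $D=\Xi(P_V)$ and $f=f_D$. By Theorem~\ref{t:source}, it suffices to show $\com(D)=V$, and
\begin{equation}\label{eq:f}
f(M)=\bigcup\set{T(w)\mid w\in V,\ M\cap F(w)=\emptyset}\ \cup\ \bigcup\set{U(w)\mid w\in V,\ M\subseteq T(w)}.
\end{equation}

\emph{Every $v\in V$ is complete.} Taking $w=v$ in \eqref{eq:f} gives $T(v)\subseteq f(N(v))$ and $N(v)\subseteq f(T(v))$. For the reverse inclusions, let $w\in V$.
\begin{itemize}
\item If $N(v)\cap F(w)=\emptyset$, then $F(w)\subseteq F(v)$, so $T(w)\subseteq T(v)$ by (C1). If $N(v)\subseteq T(w)$, then $U(w)=\emptyset$ by \eqref{eq:total}. Hence $f(N(v))=T(v)$.
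\item If $T(v)\cap F(w)=\emptyset$, then $T(w)\subseteq N(v)$ by (C2). If $T(v)\subseteq T(w)$, then $F(v)\subseteq F(w)$ by (C1), so $U(w)\subseteq N(v)$. Hence $f(T(v))=N(v)$.
\end{itemize}

\emph{Every complete model $v$ is in $V$.} We now know that $V\cup\set{v}\subseteq\com(D)$. By the implication (ii)$\Rightarrow$(iii), this larger set satisfies (C1). If $N(v)\subseteq T(w)$ for some $w\in V$, then $v=w$ by \eqref{eq:total}. Otherwise, put $W=\set{x\in V\mid F(x)\subseteq F(v)}$. Then \eqref{eq:complete} and \eqref{eq:f} give
\[ T(v)=\bigcup_{x\in W}T(x). \]
All members of $W$ are $\le_i$-below $v$, so they are pairwise compatible. Let $z$ be their least upper bound in $V$. We compare $f(T(v))$ with $f(T(z))$. Let $w\in V$.
\begin{itemize}
\item By (C1), $T(v)\subseteq T(w)$ iff $w$ is an upper bound of $W$. This holds iff $z\le_i w$, that is, iff $T(z)\subseteq T(w)$.
\item Suppose $T(v)\cap F(w)=\emptyset$. By (C2), $w$ is compatible with every member of $W$. By (C3), $W\cup\set{w}$ has an upper bound in $V$. This bound lies above $z$ and $w$, so $T(z)\cap F(w)=\emptyset$. The converse holds because $T(v)\subseteq T(z)$.
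\end{itemize}
By \eqref{eq:f}, it follows that $N(v)=f(T(v))=f(T(z))=N(z)$. So $F(v)=F(z)$, and $v=z\in V$ by (C1).

Finally, (C1) and (C2) concern pairs, and Lemma~\ref{l:coherent}(b) gives a polynomial test for (C3). The program $P_V$ has at most one rule for each pair $(w,a)\in V\times A$.
\end{proof}

\corsetaf*

\begin{proof}[Proof of Corollary~\ref{c:setaf}]
A SETAF is an $\nadf$ with $f_D(\emptyset)=A$. So (C1)--(C3) follow from Theorem~\ref{t:main}, and (S) follows from \eqref{eq:complete}.

Conversely, let $V^*$ be obtained from $V$ by exchanging $\tr$ and $\fa$. Conditions (C1)--(C3) are invariant under this exchange, so $V^*=\com(\Xi(P_{V^*}))$. Now exchange $\wedge$ and $\vee$ in the conditions of $\Xi(P_{V^*})$, including empty conjunctions and disjunctions. This replaces its map $f$ by $M\mapsto A\setminus f(A\setminus M)$, and so exchanges $\tr$ and $\fa$ in the complete models. The resulting framework has $V$ as its set of complete models. It is given by the attacks
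\[ (T(w),a)\ \text{ for }a\in F(w),\qquad (N(w),a)\ \text{ for }a\in U(w)\qquad(w\in V). \]
The attacking sets of the first kind are nonempty by (S), and those of the second kind contain $a$.
\end{proof}

\prophidden*

\begin{proof}[Proof of Proposition~\ref{p:hidden}]
For each $a\in A$ add a statement $a'$ with condition $\neg a$. Give $s\in A$ the condition
\[ \varphi'_s=\bigvee_{x:\ \Gamma_D(x)(s)=\tr}\Bigl(\bigwedge_{a\in T(x)}\neg a'\wedge\bigwedge_{a\in F(x)}\neg a\Bigr). \]
This defines an $\nadf$ $D'$. An interpretation $v'$ agrees with $\Gamma_{D'}(v')$ on the new statements iff $v'(a')=\neg v'(a)$ for all $a\in A$, where $\neg\un=\un$. Let $v'$ be of this kind, with restriction $v$ to $A$.

The formula $\varphi'_s$ is true throughout $[v']_2$ iff it is true at $N(v')$. This holds iff some $x$ in the disjunction satisfies $x\le_i v$, that is, iff $\Gamma_D(v)(s)=\tr$. It is false throughout $[v']_2$ iff no such $x$ is compatible with $v$, that is, iff no member of $[v]_2$ satisfies $\varphi_s$. Hence $\Gamma_{D'}(v')(s)=\Gamma_D(v)(s)$, and restriction is the required bijection.

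If $\varphi_s=s$ for all $s$, then all $2^{|A|}$ interpretations without false statements are complete in $D$. Choose a complete model of $D'$ that extends each of them. These models have distinct true sets, so by (C1) they have distinct false sets. Their false sets consist of additional statements, of which there must therefore be at least $|A|$.
\end{proof}

\thmadm*

\begin{proof}[Proof of Theorem~\ref{t:adm}]
By \eqref{eq:gamma}, $v$ is admissible in an $\nadf$ with map $f$ iff $T(v)\subseteq f(N(v))$ and $f(T(v))\subseteq N(v)$.

$(\Rightarrow)$ Condition (A1) holds for every ADF. If $v,w$ are admissible and $T(v)\subseteq N(w)$, then
\[ T(w)\subseteq f(N(w))\subseteq f(T(v))\subseteq N(v), \]
which gives (C2). If $x\le_t v\le_t y$ with $x,y$ admissible, then
\[ T(v)\subseteq T(y)\subseteq f(N(y))\subseteq f(N(v)),\qquad f(T(v))\subseteq f(T(x))\subseteq N(x)\subseteq N(v), \]
which gives (A2). If $f(\emptyset)=A$, then (S) holds as well.

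$(\Leftarrow)$ Define
\[
f^-(M)=\bigcup\set{T(w)\mid w\in V,\ M\subseteq N(w)},\qquad
f^+(M)=\bigcap\set{N(w)\mid w\in V,\ T(w)\subseteq M},
\]
and $f(M)=f^-(M)\cup(f^+(M)\setminus M)$. All three maps reverse inclusions, so $f=f_D$ for an $\nadf$ $D$. If $T(w')\subseteq M\subseteq N(w)$ with $w,w'\in V$, then $T(w)\subseteq N(w')$ by (C2). Hence $f^-(M)\subseteq f(M)\subseteq f^+(M)$, and every member of $V$ is admissible.

Let $v$ be admissible. From $T(v)\subseteq f(N(v))\cap N(v)$ we get $T(v)\subseteq f^-(N(v))$. From $f(T(v))\cup T(v)\subseteq N(v)$ we get $f^+(T(v))\subseteq N(v)$. Put
\[ \mathcal X=\set{x\in V\mid T(x)\subseteq T(v)},\qquad \mathcal Y=\set{y\in V\mid F(y)\subseteq F(v)}. \]
The two inclusions then say
\begin{equation}\label{eq:cover}
T(v)\subseteq\bigcup_{y\in\mathcal Y}T(y),\qquad F(v)\subseteq\bigcup_{x\in\mathcal X}F(x).
\end{equation}
For $x\in\mathcal X$ and $y\in\mathcal Y$ we have $T(x)\cap F(y)=\emptyset$, so $F(x)\cap T(y)=\emptyset$ by (C2). By \eqref{eq:cover}, $F(x)\cap T(v)=\emptyset$ and $T(y)\cap F(v)=\emptyset$. Thus each of $\mathcal X$ and $\mathcal Y$ is pairwise compatible. Their unions $x^*$ and $y^*$ are in $V$ by (A1), and $x^*\le_t v\le_t y^*$ by \eqref{eq:cover}. So $v\in V$ by (A2).

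If (S) holds, then $f(\emptyset)=f^+(\emptyset)=A$, so $D$ corresponds to a SETAF.

Only (A2) needs a comment on its complexity. For each pair $x\le_t y$ in $V$, consider the interpretations $\le_t$-below $y$ that arise from $x$ by raising one value one step in the order $\fa<\un<\tr$. By induction, (A2) holds iff all of these are in $V$.
\end{proof}

\subsection{Theorems and Proofs from Section~\ref{s:support}}

\propsupport*

\begin{proof}[Proof of Proposition~\ref{p:support}]
All links are supporting iff $f_D$ preserves inclusions. In that case $v$ is complete iff $T(v)$ and $N(v)$ are both fixed points of $f_D$. The fixed points form a nonempty lattice by the Knaster--Tarski theorem.

Conversely, let $f(M)$ be the least upper bound in $\mathcal M$ of the members of $\mathcal M$ included in $M$. This map preserves inclusions, takes its values in $\mathcal M$, and fixes each member of $\mathcal M$. Its set of fixed points is therefore $\mathcal M$, so it realizes $V$. Both conditions can be checked by going through the pairs of members of $\mathcal M$.
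\end{proof}

\lemwindows*

\begin{proof}[Proof of Lemma~\ref{l:windows}]
Enumerate the windows as $w_1,\dots,w_r$, listing each one twice. Let $A'$ consist of $A$, new statements $d_k,d'_k,b_k$ for $1\le k\le r$, and two further statements $o,o'$. For $v$ over $A$, let $\hat v$ be its extension that makes all new statements false. Let $w_k^*$ be obtained from $\hat w_k$ by making $d_k$ and $d'_k$ undefined. With $v_\un$ taken over $A'$, put
\[ V'=\set{v_\un}\cup\set{\hat v\mid v\in V}\cup\set{w_1^*,\dots,w_r^*}. \]

(b) Obtain $D$ from $D'$ by substituting $\fa$ for the new statements in the conditions of the statements in $A$. Then $\Gamma_D(v)$ is the restriction of $\Gamma_{D'}(\hat v)$ to $A$.

Let $w=w_k=w_{k'}$ with $k\ne k'$. Then $\hat w$ is the union of the compatible complete models $w_k^*$ and $w_{k'}^*$. So $\hat w$ is admissible in $D'$, and $w$ is admissible in $D$. If $w\le_i v$, then $\hat w\le_i\Gamma_{D'}(\hat w)\le_i\Gamma_{D'}(\hat v)$, so $\Gamma_{D'}(\hat v)$ makes all new statements false. Hence $v$ is complete in $D$ iff $\hat v$ is complete in $D'$. This holds iff $\hat v\in V'$, that is, iff $v\in V$.

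(a) Let $D$ be the given bipolar ADF, with conditions $\varphi_s$. Define
\begin{align*}
\eta_s&=\Bigl(\varphi_s\vee\bigvee_{k:\,s\in U(w_k)}d_k\Bigr)\wedge\bigwedge_{k:\,s\in U(w_k)}\neg d'_k\qquad(s\in A),\\
\eta_{d_k}&=d_k\wedge\neg d'_k,\qquad\qquad \eta_{d'_k}=d_k,\\
\eta_{b_k}&=d_k\wedge\Bigl(\bigvee_{s\in T(w_k)}\neg s\vee\bigvee_{s\in F(w_k)}s\vee\bigvee_{k'\ne k}d_{k'}\Bigr),\\
\eta_o&=\bigvee_{k}b_k\ \vee\ \bigwedge_{R\in\mathcal R}\ \bigvee_{s\in A\setminus R}s.
\end{align*}
In $D'$, the statement $o'$ has the condition $o$, and every other statement $s$ has the condition $(\eta_s\vee o)\wedge\neg o'$. Links within $A$ keep their type. In every other link the parent occurs with only one polarity. So $D'$ is bipolar.

Let $v$ be complete in $D'$. Then $v(o')=v(o)$. This value is not $\tr$, for otherwise the condition of $o$ would be false throughout $[v]_2$. If it is $\un$, then every condition takes both truth values on $[v]_2$, so $v=v_\un$. The same observation shows that $v_\un$ is complete.

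Now suppose $v(o)=v(o')=\fa$. On $[v]_2$, the condition of each $s\ne o'$ reduces to $\eta_s$. As for $o$ and $o'$, we get $v(d_k)=v(d'_k)\in\set{\fa,\un}$ for each $k$. Since $\eta_o$ is false throughout $[v]_2$, all $b_k$ are false and the restriction $v|_A$ is legal. There are two cases.
\begin{itemize}
\item All $d_k$ are false. Then $\eta_s$ reduces to $\varphi_s$ for $s\in A$. So $v|_A$ is a legal complete model of $D$, and $v$ is the extension by $\fa$ of a member of $V$.
\item Some $d_k$ is undefined. Since $\eta_{b_k}$ is false throughout $[v]_2$, we have $w_k\le_i v|_A$, and all other $d_{k'}$ and $d'_{k'}$ are false. For $s\in U(w_k)$, varying $d_k$ and $d'_k$ gives $\eta_s$ both truth values, so $v(s)=\un$. Thus $v=w_k^*$.
\end{itemize}
Conversely, $\hat v$ is complete for each $v\in V$, because $v$ is legal and complete in $D$. For $w_k^*$, the conditions of $d_k$, $d'_k$ and the statements in $U(w_k)$ take both values. Those of the other new statements are false, where for $o$ we use that $w_k$ is legal. For $s\in A\setminus U(w_k)$, the formula $\eta_s$ reduces to $\varphi_s$, which has the constant value $w_k(s)$ because $w_k$ is admissible. So $\com(D')=V'$.
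\end{proof}

\lemprobe*

\begin{proof}[Proof of Lemma~\ref{l:probe}]
We use three facts about the formulas $\psi_s$, none of which mentions $e$.
\begin{enumerate}
\item Every $\psi_s$ is false at $Y$.
\item $\psi_p$ is true at $Y\cup Q+p$.
\item For $s\in B\setminus(Q+p)$, the formula $\psi_s$ is false at $Y\cup M$ for every $M\subseteq Q+p$.
\end{enumerate}
The first two are immediate from the definitions. For the third, note that $\zeta$ and all $\theta_\kappa$ are false at $Y\cup M$.

If $Y=\emptyset$, the formulas for $G\cup Z$ are false because all controls are false. The formulas for the colours are false, and so is the formula for each literal outside $M$.

If $Y=\set{c_j}$, the formulas for $\Lambda\cup K$ are false, and so is the formula for each $g_i$ outside $M$. Moreover, $Q+p$ contains just one member of $\Lambda\cup K$, which is a literal when $j\le2$. So it includes no exclusion of test $j$, and every $\psi_{z_i}$ is false. This proves the third fact.

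In the three interpretations of the lemma, $e$ is the only probe statement that is not false. On their two-valued extensions, $\varphi_s$ therefore reduces to $\psi_s\vee(e\wedge s)$ for $s\in Q$, to $\psi_p\wedge\neg e$ for $s=p$, and to $\psi_s$ for the other $s\in B$. Apply $\Gamma_{D_\chi}$ to any of the three. The controls and probe statements keep their values. The statements in $B\setminus(Q+p)$ get the value $\fa$ by fact~3. Those in $Q$ get $\un$, by fact~1 and the disjunct $e\wedge s$. Finally, $p$ gets $\fa$ when $e$ is true, and gets $\un$ in the case of $\cube{Y}{Q+p+e}$, by facts 1 and~2.

So $\cube{Y+e}{Q}$ and $\cube{Y}{Q+p+e}$ are fixed, and $\cube{Y+e}{Q+p}$ is mapped to $\cube{Y+e}{Q}$, which is strictly above it.
\end{proof}

\lemyes*

\begin{proof}[Proof of Lemma~\ref{l:yes}]
The legal complete models in which some $e_\rho$ is not false are those of (V2), by definition. Any other legal interpretation $v$ has $N(v)\subseteq B+c_j$ for some $j$, and on $[v]_2$ we have $\varphi_s=\psi_s$ for all $s\in B$. We determine the complete models of this kind.

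Suppose $v(c_j)=\fa$. Completeness forces $G\cup Z$ to be false, then $\Lambda$, and then $K$. So $v=\cube{\emptyset}{\emptyset}$, which is complete.

Suppose $v(c_j)=\tr$. Completeness forces $\Lambda\cup K$ to be false, then $Z$, and then $G$. So $v=\cube{\set{c_j}}{\emptyset}$, which is complete.

Suppose $v(c_j)=\un$. Each $\psi_s$ is false for one of the two values of $c_j$, so no statement of a complete $v$ is true. Thus $v=\cube{\emptyset}{S+c_j}$ with $S\subseteq B$. Since the members of $B$ occur only positively, such an interpretation is complete iff
\begin{equation}\label{eq:S}
S=\set{s\in\Lambda\cup K\mid S\models\psi_s}\ \cup\ \set{s\in G\cup Z\mid S+c_j\models\psi_s}.
\end{equation}
Both $\emptyset$ and $B$ satisfy \eqref{eq:S}. We show that no other set does.
\begin{itemize}
\item If $S$ meets $Z$, then $\zeta$ holds, so $\Lambda\cup K\cup G\subseteq S$. Then $S$ includes all exclusions, so $Z\subseteq S$ and $S=B$.
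\item If $S\cap Z=\emptyset$ and $g_m\notin S$, then $S$ contains no literal. It therefore contains no colour, and hence no member of $G$. So $S=\emptyset$.
\item Let $S\cap Z=\emptyset$ and $g_m\in S$. By downward induction on $i$, the set $S$ contains every $g_i$ and meets every $C_{j,i}$. Since $S\cap Z=\emptyset$, it includes no $E_{j,i}$. If $j\le2$, then $S$ includes an assignment $\alpha$ to $X_j$. By \eqref{eq:S} it contains $\chi_j(\alpha)$, and so includes an exclusion, a contradiction. If $j=3$, then $S\cap\Lambda$ is an assignment $\alpha$ to $X$, and $S\cap K=\set{\chi_1(\alpha\cap\Lambda_1),\chi_2(\alpha\cap\Lambda_2)}$ by \eqref{eq:S}. So \eqref{eq:bad} holds, contradicting that $\chi$ is good.
\end{itemize}
The complete models found are exactly those of (V1). Hence $V$ is the set of legal complete models.

It remains to check the windows. Those of (W1) are complete, and those of (W4) are admissible by Lemma~\ref{l:probe}. In (W2) and (W3), the controls and probe statements keep their values, so we only need to check the false members of $B$.

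In (W2) all controls are false, so every $\psi_{z_i}$ is false. The formula $\psi_l$ is false when $Z$ and $l$ are false. For $\kappa\in K_k$, the formula $\psi_\kappa$ is false when $Z$ and $\Lambda_k$ are false.

In (W3) the control $c_j$ is true, so $\psi_s$ is false for all $s\in\Lambda\cup K$. The other controls are false, so $\psi_{z_i}$ is false whenever a member of $E_{j,i}$ is false.
\end{proof}

\lemno*

\begin{proof}[Proof of Lemma~\ref{l:no}]
In this proof $\varphi_s$ denotes the condition of $s$ in the arbitrary ADF $D$. Put $Y_0=\emptyset$ and $Y_j=\set{c_j}$ for $j=1,2,3$. For $S\subseteq B$ and $0\le j\le3$, define
\[ h_j(S)=\set{s\in B\mid Y_j\cup M\models\varphi_s\text{ for some }M\subseteq S}. \]
For $j=1,2,3$ put $H_j(S)=h_0(S)\cup h_j(S)$. All these maps preserve inclusions.

\emph{Step 1: the only fixed points of $H_j$ are $\emptyset$ and $B$.} The interpretations considered in this step all lie above the window $\cube{\emptyset}{B+c_j}$. In particular, $\cube{\emptyset}{\emptyset}$ and $\cube{\set{c_j}}{\emptyset}$ are complete in $D$. So all conditions are false at $\emptyset$, and $\varphi_{c_j}$ is true at $\set{c_j}$. Since the window is admissible, the conditions of the statements outside $B+c_j$ are false at all subsets of $B+c_j$. Therefore
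\[ \Gamma_D\bigl(\cube{\emptyset}{S+c_j}\bigr)=\cube{\emptyset}{H_j(S)+c_j}\qquad(S\subseteq B). \]
Thus $H_j(S)=S$ iff $\cube{\emptyset}{S+c_j}\in V$, which holds iff $S=\emptyset$ or $S=B$.

\emph{Step 2: lower bounds from the probes.} Let $\rho=(Y_j,Q,p)$ be a probe, where $0\le j\le3$, and let $e=e_\rho$. By Lemma~\ref{l:probe} and the hypothesis, the window $w=\cube{Y_j+e}{Q+p}$ is admissible but not complete in $D$, while $w'=\cube{Y_j+e}{Q}$ is complete. Hence
\[ w<_i\Gamma_D(w)\le_i\Gamma_D(w')=w'. \]
As $w$ and $w'$ differ only at $p$, we have $\Gamma_D(w)=w'$. So $\varphi_p$ is false throughout $[w]_2$.

The window $\cube{Y_j}{Q+p+e}$ is in $V$, so it is complete, and $\varphi_p$ is true at one of its two-valued extensions. By the previous paragraph, $e$ is false in that extension. Hence $p\in h_j(Q+p)$. Applying this to all probes, we obtain for every $S$ with $G\subseteq S\subseteq B$:
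\begin{equation}\label{eq:lower}
S\cap\Lambda\subseteq h_0(S),\qquad\text{and}\qquad G\subseteq h_j(S)\ \text{ if $S$ meets all clauses of test $j$}.
\end{equation}

\emph{Step 3: upper bounds from the windows.} Call $S\subseteq B$ \emph{$j$-closed} if $h_j(S)\subseteq S$. If $\cube{Y_j}{S}$ is admissible, then $S$ is $j$-closed. Intersections of $j$-closed sets are $j$-closed. Intersecting sets from (W2) shows that
\begin{equation}\label{eq:upperzero}
\begin{aligned}
&\alpha\cup G\cup K_k\text{ is $0$-closed for every assignment $\alpha$ to $X_k$}\quad(k=1,2),\\
&\alpha\cup G\cup K\text{ is $0$-closed for every assignment $\alpha$ to $X$}.
\end{aligned}
\end{equation}
For $j=1,2,3$, the windows in (W3) show that
\begin{equation}\label{eq:upperj}
S\text{ is $j$-closed if $G\subseteq S\subseteq B\setminus Z$ and $S$ includes no exclusion of test $j$}.
\end{equation}
To see this, choose $s_i\in E_{j,i}\setminus S$ for each $i$. Then $S$ is the intersection of the sets $B\setminus\set{s_i,z_i}$ and the sets $B\setminus\set{s}$ with $s\in(\Lambda\cup K)\setminus S$.

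\emph{Step 4: every vertex receives a colour.} Let $k\in\set{1,2}$, let $\alpha$ be an assignment to $X_k$, and put $S=\alpha\cup G$. By \eqref{eq:lower}, $S\subseteq H_k(S)$, and the inclusion is strict by Step~1. We have $h_k(S)\subseteq S$ by \eqref{eq:upperj}, and $h_0(S)\subseteq S\cup K_k$ by \eqref{eq:upperzero}. So $h_0(S)$ meets $K_k$, and we may choose
\[ \chi_k(\alpha)\in h_0(\alpha\cup G)\cap K_k. \]

\emph{Step 5: the pair $\chi$ is good.} Suppose that an assignment $\alpha$ to $X$ satisfies \eqref{eq:bad}. Put
\[ S=\alpha\cup G\cup\set{\chi_1(\alpha\cap\Lambda_1),\chi_2(\alpha\cap\Lambda_2)},\qquad S'=\alpha\cup G\cup K. \]
The set $S$ meets all clauses of test~3, so $\alpha\cup G\subseteq H_3(S)$ by \eqref{eq:lower}. Its two colours lie in $h_0(S)$, by their choice and because $h_0$ preserves inclusions. Hence $S\subseteq H_3(S)$. On the other hand, $H_3(S')\subseteq S'$ by \eqref{eq:upperzero} and \eqref{eq:upperj}.

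The sequence $S,H_3(S),H_3^2(S),\dots$ therefore increases and stays inside $S'$. It reaches a fixed point of $H_3$ that is nonempty and disjoint from $Z$. This contradicts Step~1.
\end{proof}

\thmnexp*

\begin{proof}[Proof of Theorem~\ref{t:nexp}]
For membership, guess the truth tables of all acceptance conditions, which take $|A|\,2^{|A|}$ bits. Check bipolarity if it is required, compute $\Gamma_D$ on all $3^{|A|}$ interpretations, and compare the fixed points with the list. This takes exponential time.

For hardness, take an instance of succinct 3-colourability. Compute the regions, list and windows of Definition~\ref{d:instance}, and apply Lemma~\ref{l:windows} to obtain $A'$ and $V'$. This takes polynomial time.

If the graph is 3-colourable, there is a good pair $\chi$. The framework $D_\chi$ is bipolar, so Lemmas~\ref{l:yes} and~\ref{l:windows}(a) show that $V'$ is the set of complete models of a bipolar ADF. Conversely, if $V'$ is the set of complete models of any ADF, then Lemmas~\ref{l:windows}(b) and~\ref{l:no} give a good pair, and the graph is 3-colourable. The same reduction therefore works for every class of ADFs that contains the bipolar ones.
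\end{proof}

\cornexp*

\begin{proof}[Proof of Corollary~\ref{c:nexp}]
The nondeterministic time hierarchy theorem gives $\mathrm{NP}\ne\mathrm{NEXP}$ \citep{seiferas78}. Since NP is closed under polynomial-time many-one reductions, no NEXP-hard problem is in NP.

Suppose that every realizable list had a realizing framework of polynomial size in the class considered. We could then enumerate all frameworks of that size, and check membership in the class and the equation $\com(D)=V$, in polynomial space. By Theorem~\ref{t:nexp}, this would give $\mathrm{NEXP}=\mathrm{PSPACE}$.
\end{proof}

\end{document}
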